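\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tm}{\overline{\mathcal{T}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\fe}{\mathrel{{*}{=}}}
\newcommand{\de}{\mathrel{{/}{=}}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\Exact}{\mathsf{Exact}}
\newcommand{\Rough}{\mathsf{Rough}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The polynomial overhead of in-place accumulation\\
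for black-box products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An accumulating algorithm has no empty output array to work in. Dumas and
Grenet showed that a linear combination of functions can nevertheless be
accumulated in place with one call to each function. We prove that
compositions are polynomially more expensive. Let $M_1,\dots,M_d$ be
$n\times n$ matrices over an infinite field, with $n\ge d^3$, available only
through calls $y\pe M_jx$. Consider any exact algebraic algorithm for
$c\pe M_d\cdots M_1a$ with $wn$ occupied registers, including $a$ and $c$, and
at most $n/d^2$ free ones. We show that it makes at least
$\frac13d^{1+1/\log_2(9w+3)}$ calls, even if it uses non-linear operations and
temporarily modifies its inputs. Together with a variant of the simulations of
Bennett and Cleve, this determines the optimal exponent as
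$1+(1+o(1))/\log_2w$ when $w$ grows. We deduce a black-box problem that takes
$d$ calls in place without accumulation, and at least $d^{6/5}/3$ with it. We
also deduce that the $\varepsilon$ in Cleve's simulation of size-$d$ formulas
by invertible register programs of length $\bigO{d^{1+\varepsilon}}$ cannot be
removed when the variables do not commute.
\end{abstract}

\section{Introduction}
Many fast algorithms of computer algebra have in-place versions with the same
asymptotic running time. For polynomial multiplication, these versions keep
their intermediate values in the part of the output that is still
empty~\cite{Roche,HR}. This can even be done generically, with the
multiplication routine as a black box~\cite{GGR}. In an \emph{accumulation}
such as $c\pe ab$, however, every register holds data from the start.

Dumas and Grenet~\cite{DG} overcome this by letting an algorithm borrow its
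inputs and restore them later. They accumulate in place any bilinear formula
$c\pe\mu((\alpha a)\odot(\beta b))$, where $\odot$ is the entrywise product, at
a cost proportional to the number of non-zero entries of $\alpha$, $\beta$ and
$\mu$~\cite[Theorem~3]{DG}. They also accumulate any linear combination of
functions with one call to each, if each function can itself be accumulated in
place~\cite[Theorem~5]{DG}. In a fast algorithm, though, a matrix such as
$\alpha$ is often dense. It is cheap to apply because it is a product
$\alpha=M_d\cdots M_1$ of simpler maps. We ask whether the generic technique
extends to this situation: given a routine $y\pe M_jx$ for each factor, can one
compute $c\pe\alpha a$ in place with a bounded number of calls to each routine?

We show that one cannot. Suppose that the field is infinite, that the factors
are $n\times n$ black boxes with $n\ge d^3$, and that the memory consists of
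$w$ occupied arrays of length $n$ and at most $n/d^2$ free registers. Then the
least number $L$ of calls of an exact algebraic algorithm satisfies
\begin{equation}\label{eq:main}
 \tfrac13\,d^{\,1+\frac1{\log_2w+4}}\ \le\ L\ \le\
 4\,d^{\,1+\frac1{\log_2w-\log_2\log_2w-2}},
\end{equation}
where the lower bound holds for $w\ge2$ and the upper bound for $w\ge32$. Thus,
for fixed $w$, even a polylogarithmic overhead is impossible. The lower bound is
our main result. It limits generic transformations, and does not bound the cost
of a particular map such as polynomial multiplication.

The lower bounds of~\cite{DG} concern elementary operations: restoring an input
costs at least one more of them, and a seven-product $2\times2$ matrix
multiplication needs $25$ additions. The work closest to ours is on register
programs and catalytic space~\cite{BCKLS}. Ben-Or and Cleve~\cite{BC} obtain a
product of $d$ factors by $\bigO{d^2}$ invertible operations on three
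registers. Cleve~\cite{Cleve} reduces this to $\bigO{d^{1+\varepsilon}}$, with
a number of registers that depends only on $\varepsilon$. In the other
direction, Cai and Lipton~\cite{CL} prove a barely superlinear bound for the
Boolean analogue, permutation branching programs. Recent results give further
upper bounds, for matrix powering~\cite{AFMSV} and for fast linear and bilinear
algorithms with a large catalytic memory~\cite{MSW}. In quantum computing,
Vasconcelos and Gily\'en~\cite{VG} show that an exact product of $d$ block
encodings needs $\lceil\log_2d\rceil$ ancillas, for circuits that use the
encodings once each and in order. Finally, the lower bounds for reversible
pebbling and for non-linear oracles~\cite{LTV,FA} do not carry over to linear
maps, since a linear map can act on several values added together in one array.
We know of no earlier bound of the form $d^{1+\Omega(1)}$ for linear maps that
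may be called repeatedly and in any order.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:upper} gives
the upper bound. Section~\ref{sec:threads} develops the linear algebra behind
the lower bound. Section~\ref{sec:lower} applies it to programs and draws the
consequences.

\section{Computational model}\label{sec:model}
Let $\F$ be an infinite field. The \emph{boxes} are matrices
$M=(M_1,\dots,M_d)$ in $\F^{n\times n}$, and $\alpha=M_d\cdots M_1$. They are
not stored in memory. The memory has $N$ \emph{occupied} registers, with an
arbitrary initial content $z\in\F^N$, and $s$ \emph{free} registers, which start
at zero and need not be restored. Throughout, $w\ge2$ is an integer with
$N\le wn$. An algorithm is in-place in the sense of~\cite{DG} when the occupied
registers are its inputs and outputs and $s=\bigO1$.

A \emph{program} is a finite sequence of steps of two kinds.
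\begin{itemize}
\item A \emph{call} performs $y\pe M_jx$, where $x$ and $y$ are disjoint lists
of $n$ registers. The content of $x$ is the \emph{argument} of the call, and $j$
is its \emph{label}.
\item An \emph{arithmetic step} applies to the whole memory a fixed map, given
by quotients of polynomials that do not involve $M$.
\end{itemize}
A run is \emph{defined} if no denominator vanishes. A program \emph{computes} a
map if its run is defined for at least one pair $(M,z)$, and is correct whenever
it is defined. Its cost is its number $L$ of calls.

This covers the algebraic RAM of~\cite{DG}, even with equality tests, provided
that the running time is bounded for each input size. Indeed, on the branch
followed by generic inputs the pointers are constants, and each quantity found
to be non-zero can be recorded as a denominator. Over a finite field, our bounds
apply to the programs that remain correct over the algebraic closure. This
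includes every program whose correctness is a polynomial identity.

We consider three accumulations, in which $a,b,c,c'\in\F^n$ and all the occupied
registers other than $c$ and $c'$ must be restored:
\begin{equation}\label{eq:tasks}
 c\pe\alpha a,\qquad c\pe(\alpha a)\odot b,\qquad
 (c',c)\pe(M_{d-1}\cdots M_1a,\ \alpha a).
\end{equation}
The lower bound uses only two of their properties.

\begin{definition}\label{def:lossless}
A program is a \emph{lossless evaluation} if there are $z\in\F^N$ and
$a\in\F^n\setminus\{0\}$ such that the set $\Omega$ of all $M$ for which the run
from $z$ is defined is non-empty, and:
\begin{itemize}
\item[(E)] if the runs for $M,M'\in\Omega$ end with the same memory, then
$M_d\cdots M_1a=M'_d\cdots M'_1a$;
\item[(I)] for each $M\in\Omega$, the map from the initial to the final content
of the occupied registers has an invertible Jacobian matrix at $z$.
\end{itemize}
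\end{definition}

\begin{lemma}\label{lem:lossless}
A program that computes one of the accumulations~\eqref{eq:tasks} is a lossless
evaluation.
\end{lemma}
\begin{proof}
The run is defined on a non-empty Zariski-open set of pairs $(M,z)$. Take $z$
from such a pair with $a\neq0$ and, for the second accumulation, with no zero
entry in $b$. Once $z$ is fixed, the final memory determines $\alpha a$, which
gives~(E). The accumulated vector does not depend on $c$ or $c'$. The Jacobian
matrix is therefore block triangular with identity diagonal blocks, which
gives~(I).
\end{proof}

\section{In-place accumulation of a product}\label{sec:upper}
We first show what can be achieved with $w$ occupied arrays and no free
register. The construction combines Bennett's checkpoints~\cite{Bennett} with
the reuse of occupied registers of~\cite{BC,Cleve}. We spell it out because we
need its precise dependence on $w$.

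All the procedures below consist of calls and of scalings by non-zero constants.
Each of them therefore has an inverse with the same number of calls: reverse the
order of the steps, invert the scalings, and negate the argument before and
after each call.

\begin{example}
For an arbitrary array $g$, the sequence $g\pe M_1x$; $y\pe M_2g$;
$g\pe-M_1x$ restores $g$ and adds $M_2M_1x+M_2g$ to $y$. The unwanted term does
not depend on $x$. It disappears if we run the sequence on $(\lambda+1)x$ and
then its inverse on $\lambda x$.
\end{example}

This cancellation doubles the cost, so we perform it only once every $h$ levels
of recursion. Fix $\lambda\in\F\setminus\{0,-1\}$ and integers $h\ge1$ and
$q\ge2$ with $h(q-1)\le w-2$. Algorithms~\ref{alg:exact} and~\ref{alg:rough}
call each other.

\begin{algorithm}[htbp]
\caption{$\Exact(\ell,\alpha,x,y)$: in-place accumulation of a product.}
\label{alg:exact}
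\begin{algorithmic}[1]
\Require A non-empty product $\alpha$ of at most $q^\ell$ boxes; distinct arrays
$x$, $y$.
\Ensure $y\pe\alpha x$; all other arrays are restored.
\If{$\ell=0$} perform the call $y\pe\alpha x$.
\Else
\State Let $i=\min(h,\ell)$, and let $G$ be a set of $i(q-1)$ arrays other than
$x$ and $y$.
\State $x\fe\lambda+1$;\quad $\Rough(\ell,i,\alpha,x,y,G)$;
\State $x\fe\lambda/(\lambda+1)$;\quad $\Rough^{-1}(\ell,i,\alpha,x,y,G)$;\quad
$x\de\lambda$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{$\Rough(\ell,i,\alpha,x,y,G)$: accumulation up to a term independent of
$x$ and $y$.}\label{alg:rough}
\begin{algorithmic}[1]
\Require $\alpha$, $x$, $y$ as above; $0\le i\le\ell$; a set $G$ of $i(q-1)$
other arrays.
\Ensure $y\pe\alpha x+\varphi(G)$ for some linear map $\varphi$; all other
arrays are restored.
\If{$i=0$} $\Exact(\ell,\alpha,x,y)$.
\Else
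\State Split $\alpha=\alpha_e\cdots\alpha_1$ into $e\le q$ non-empty products of
at most $q^{\ell-1}$ boxes.
\State Write $G=\{g_1,\dots,g_{q-1}\}\sqcup G'$. Let $x_0=x$, $x_e=y$, and
$x_u=g_u$ for $0<u<e$.
\State\label{lin:fw}\textbf{for} $u=1,\dots,e$ \textbf{do}
$\Rough(\ell-1,i-1,\alpha_u,x_{u-1},x_u,G')$;
\State\label{lin:bw}\textbf{for} $u=e-1,\dots,1$ \textbf{do}
$\Rough^{-1}(\ell-1,i-1,\alpha_u,x_{u-1},x_u,G')$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
With $\ell=\lceil\log_qd\rceil$, Algorithm~\ref{alg:exact} computes
$c\pe\alpha a$ in $w$ occupied arrays, with no free register and with at most
$4d^{1+(1+1/h)/\log_2q}$ calls. In particular, the upper bound
of~\eqref{eq:main} holds for $w\ge32$.
\end{theorem}
\begin{proof}
We check both specifications by induction. In line~\ref{lin:fw} of $\Rough$,
each $x_u$ receives $\alpha_u$ times the new value of $x_{u-1}$, plus a linear
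function of $G'$. So $y$ receives $\alpha x$ plus a linear function of $G$.
Line~\ref{lin:bw} restores $x_{e-1},\dots,x_1$ in this order. In $\Exact$, the
array $y$ receives
$(\lambda+1)\alpha x+\varphi(G)-\lambda\alpha x-\varphi(G)=\alpha x$.

The number of calls to a given box at most doubles at each of the $\ell$ levels
of $\Rough$, and at each of the $\lceil\ell/h\rceil$ levels of $\Exact$. The
count follows from $\ell+\lceil\ell/h\rceil\le(1+1/h)\log_qd+2$. For $w\ge32$,
take $h=\lceil\log_2w\rceil$ and $q=1+\lfloor(w-2)/h\rfloor$. Then
$q\ge(w-1)/h\ge w/(2\log_2w)$ and $\log_2q\le h$, so that
\[
 \frac{\log_2q}{1+1/h}\ \ge\ \log_2q-1\ \ge\ \log_2w-\log_2\log_2w-2\ >\ 0.
 \qedhere
\]
\end{proof}

\section{Threads of calls}\label{sec:threads}
In Algorithm~\ref{alg:rough}, the calls double each time the product is cut into
$q$ parts. We will show that every lossless evaluation has a similar structure.
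The reason is as follows. A program that evaluates $\alpha$ must meet the labels
$1,2,\dots,d$ in this order as time increases. If it loses no information,
reversing time changes the matrix of dependencies between its calls only by a
matrix of rank at most $wn$. So, up to $\bigO w$ interruptions, it also meets the
labels in this order as time \emph{decreases}. The two traversals are disjoint
outside $\bigO w$ places, and the same argument then applies to each of them.

A program can spread a value over several calls, so a traversal cannot be
defined as a mere list of calls. We define it by subspaces.

\subsection{Defects and pivots}
Orthogonal complements are taken for the standard bilinear form. The symbol $*$
denotes an additional coordinate, and a vector $x$ is \emph{normalized} if
$x_*=1$. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

\begin{definition}
A \emph{thread} $\T$ consists of:
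\begin{itemize}
\item a finite, possibly empty, interval $I$ of integers, its \emph{labels};
\item a finite totally ordered set $V=\bigsqcup_{j\in I}V_j$, its \emph{calls};
\item for each $j\in I$, a subspace $Z_j\subseteq\F^{V_j\cup\{*\}}$ such that
$Z_j$ and $Z_j^\perp$ both contain a normalized vector.
\end{itemize}
Let $Q=(Q_{t't})_{t',t\in V}$ be a matrix of $n\times n$ blocks. For $x\in Z_j$
and $y\in Z_{j'}^\perp$, put
\begin{equation}\label{eq:form}
 \langle y,x\rangle_Q=\sum_{t'\in V_{j'}}\sum_{t\in V_j}y_{t'}x_t\,Q_{t't}
 \ +\ [j'=j+1]\,y_*x_*\,\Id_n .
\end{equation}
The \emph{defect} $\delta(\T,Q)$ is $1/n$ times the largest rank of a block
matrix $(\langle y,x\rangle_Q)_{y,x}$, where $y$ and $x$ range over finite
families of such vectors, with any labels.
\end{definition}

Each $V_j$ is non-empty, since two normalized vectors of $\F^{\{*\}}$ are not
orthogonal. By bilinearity, the largest rank is reached on bases of the
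$Z_{j'}^\perp$ and of the $Z_j$. The first term of~\eqref{eq:form} only combines
block rows and block columns of $Q$, and hence
\begin{equation}\label{eq:lipschitz}
 \delta(\T,Q')\le\delta(\T,Q)+\rank(Q-Q')/n .
\end{equation}
We say that $Q$ is \emph{forward} if $Q_{t't}=0$ for $t'<t$, and \emph{backward}
if $Q_{t't}=0$ for $t'>t$.

\begin{example}
The usual evaluation of $\alpha a$ calls each box once and passes each result to
the next call. It corresponds to $V_j=\{j\}$, to $Z_j=\F\cdot(1,1)$ and to
$Q_{j'j}=[j'=j+1]\,\Id_n$. The defect is zero.
\end{example}

We use the classical duality between shortening and puncturing a linear code.

\begin{lemma}\label{lem:dual}
Let $Z\subseteq\F^S$ with $S=S_-\sqcup S_0\sqcup S_+$, and let
$Z'=\{x|_{S_0}:x\in Z,\ x|_{S_-}=0\}$. Then
$Z'^\perp=\{y|_{S_0}:y\in Z^\perp,\ y|_{S_+}=0\}$.
\end{lemma}
\begin{proof}
A vector of $\F^{S_0}$ is orthogonal to $Z'$ if and only if its extension by
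zeros lies in $(Z\cap\F^{S_0\cup S_+})^\perp=Z^\perp+\F^{S_-}$.
\end{proof}

The \emph{pivot} $\pi_j$ is the last call $t\in V_j$ such that some normalized
vector of $Z_j$ vanishes on all the calls before $t$. It exists, because the
first call of $V_j$ has this property.

\begin{lemma}\label{lem:pivot}
There are normalized vectors $x^{(j)}\in Z_j$ and $y^{(j)}\in Z_j^\perp$ such
that $x^{(j)}$ vanishes on the calls before $\pi_j$, and $y^{(j)}$ vanishes on
the calls after $\pi_j$.
\end{lemma}
\begin{proof}
The vector $x^{(j)}$ exists by definition. Let $S_-$ be the set of calls of
$V_j$ up to and including $\pi_j$, let $S_+$ be the set of later calls, and let
$S_0=\{*\}$. No normalized vector of $Z_j$ vanishes on $S_-$. If
$S_+\neq\emptyset$, this follows from the maximality of $\pi_j$. If
$S_+=\emptyset$, such a vector would not be orthogonal to the normalized vectors
of $Z_j^\perp$. So $Z'=0$ in Lemma~\ref{lem:dual}, and $Z'^\perp=\F^{\{*\}}$
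provides $y^{(j)}$.
\end{proof}

A small defect forces the pivots to be almost in order.

\begin{lemma}\label{lem:descents}
If $Q$ is forward, then at most $\delta(\T,Q)$ labels $j$ satisfy
$\pi_{j+1}<\pi_j$.
\end{lemma}
\begin{proof}
List these labels as $j_1,\dots,j_r$, with $\pi_{j_1}<\dots<\pi_{j_r}$. For
$u\le v$ we have $\pi_{j_u+1}<\pi_{j_v}$. Thus every call in the support of
$y^{(j_u+1)}$ strictly precedes every call in the support of $x^{(j_v)}$. As $Q$
is forward,
\[
 \langle y^{(j_u+1)},x^{(j_v)}\rangle_Q=[u=v]\,\Id_n\qquad(u\le v).
\]
These vectors therefore give a block triangular matrix of rank $rn$.
\end{proof}

\subsection{Restriction and doubling}
Let $J=[p,q]\subseteq I$ be an interval on which the pivots increase. The
\emph{window} of $J$ is the set of calls $t$ with $\pi_p\le t\le\pi_q$. The
\emph{restriction} $\T|J$ has label set $J$, and its calls are those of the
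window whose labels are in $J$. Its subspaces are the $Z'_j$ given by
Lemma~\ref{lem:dual}, where $S_-$ and $S_+$ are the calls of $V_j$ before and
after the window. By Lemmas~\ref{lem:dual} and~\ref{lem:pivot}, $x^{(j)}$ and
$y^{(j)}$ restrict to normalized vectors of $Z'_j$ and of its orthogonal
complement. So $\T|J$ is a thread. For $J=\emptyset$ it is the empty thread. We
keep the name $Q$ for the submatrix of $Q$ on the calls of $\T|J$.

The next lemma says that disjoint restrictions share the defect between them.
This will keep the defect bounded during the induction.

\begin{lemma}\label{lem:additive}
Let $Q$ be forward, and let the pivots increase on an interval $I_0\subseteq I$.
If $J_1,\dots,J_r$ are disjoint subintervals of $I_0$, then
$\sum_u\delta(\T|J_u,Q)\le\delta(\T,Q)$.
\end{lemma}
\begin{proof}
We may assume that the intervals are non-empty and that $J_1<\dots<J_r$. Their
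windows $[\sigma_u,\tau_u]$ are then disjoint and in the same order. For each
$u$, choose families of vectors that attain $\delta(\T|J_u,Q)$. By
Lemma~\ref{lem:dual}, each chosen $x$ extends to some $\tilde x\in Z_j$ that
vanishes before $\sigma_u$. Likewise each chosen $y$ extends to some
$\tilde y\in Z_{j'}^\perp$ that vanishes after $\tau_u$.

Take $y$ from the families of $J_u$ and $x$ from those of $J_v$. A term
$\tilde y_{t'}\tilde x_tQ_{t't}$ can be non-zero only if
$\sigma_v\le t\le t'\le\tau_u$. If $u=v$, both calls are in the window, so that
$\langle\tilde y,\tilde x\rangle_Q=\langle y,x\rangle_Q$. If $u<v$, there is no
such term, and moreover $j'<j$, so that $\langle\tilde y,\tilde x\rangle_Q=0$.
The extended vectors thus give a block triangular matrix. Its rank is at least
the sum of the ranks of its diagonal blocks.
\end{proof}

A \emph{$w$-pair} for a thread is a pair $(Q^+,Q^-)$ in which $Q^+$ is forward,
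$Q^-$ is backward, and
\[
 \rank(Q^+-Q^-)\le wn .
\]
It remains a $w$-pair on any subset of the calls. The \emph{mirror} $\Tm$ is the
thread $\T$ with the order of its calls reversed. It has the same defects as
$\T$, and $(Q^-,Q^+)$ is a $w$-pair for it.

We also need a standard fact. If a finite family of non-empty intervals has at
most $k$ pairwise disjoint members, then some set of at most $k$ points meets
every member. To find it, repeatedly pick the smallest right endpoint and
discard the intervals that contain it.

\begin{proposition}\label{prop:doubling}
Let $\gamma=1/\log_2(9w+3)$. If a thread $\T$ with $m$ labels has a $w$-pair
with $\delta(\T,Q^+)\le w$, then its set of calls satisfies
$3|V|+1\ge(m+1)^{1+\gamma}$.
\end{proposition}
\begin{proof}
We use induction on $m$. The case $m=0$ is clear, so let $m\ge1$.
By~\eqref{eq:lipschitz}, $\delta(\Tm,Q^-)\le2w$. Let $\pi_j$ and $\bar\pi_j$ be
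the pivots of $\T$ and of $\Tm$. We always compare calls in the order of $\T$.
We delete labels in three rounds.
\begin{enumerate}
\item Delete every $j$ with $\pi_{j+1}<\pi_j$ or $\bar\pi_{j+1}>\bar\pi_j$. By
Lemma~\ref{lem:descents}, applied to $\T$ and to $\Tm$, there are at most $3w$
of them. The other labels form at most $3w+1$ intervals $I_0$. On each of them
$\pi$ increases and $\bar\pi$ decreases.
\item In each such $I_0$, delete the first label with $\pi_j\ge\bar\pi_j$, if
there is one. We have $\pi_j<\bar\pi_j$ before this label, and $\pi_j>\bar\pi_j$
after it.
\item Call a subinterval $J$ of $I_0$ \emph{heavy} if $\delta(\Tm|J,Q^-)>w$. By
Lemma~\ref{lem:additive} for $\Tm$, no two heavy subintervals of $I_0$ are
disjoint. In each $I_0$ that has some, delete one label common to all of them.
\end{enumerate}
At most $3w+2(3w+1)=9w+2$ labels are deleted. If none is, delete an arbitrary
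one. Let $r-1$ be the number of deleted labels, so that $2\le r\le9w+3$. They
separate $r$ possibly empty intervals $J_1,\dots,J_r$, whose sizes $m_u<m$
satisfy $\sum_u(m_u+1)=m+1$.

The induction hypothesis applies to $\T|J_u$, because
$\delta(\T|J_u,Q^+)\le w$ by Lemma~\ref{lem:additive}. It also applies to
$\Tm|J_u$ with the pair $(Q^-,Q^+)$, because $J_u$ is not heavy. These two
threads have no call in common. Indeed, for $J_u=[p,q]$ their windows are
$[\pi_p,\pi_q]$ and $[\bar\pi_q,\bar\pi_p]$, and the second round ensures that
$\pi_q<\bar\pi_q$ or $\bar\pi_p<\pi_p$. Threads with different indices $u$ have
different labels, and each deleted label has at least one call of its own.
Therefore
\[
 3|V|+1\ \ge\ 2\sum_{u=1}^r\bigl((m_u+1)^{1+\gamma}-1\bigr)+3(r-1)+1
 \ \ge\ 2\sum_{u=1}^r(m_u+1)^{1+\gamma}.
\]
By convexity, the right-hand side is at least $2r^{-\gamma}(m+1)^{1+\gamma}$.
Since $r^\gamma\le2$, the result follows.
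\end{proof}

\section{Lower bounds on the number of calls}\label{sec:lower}
\subsection{From programs to threads}
We now attach a thread to any lossless evaluation. The space $Z_j^\perp$ will
consist of the linear relations between the arguments of the calls to $M_j$ and
the vector $M_{j-1}\cdots M_1a$.

\begin{lemma}\label{lem:program}
Consider a lossless evaluation with $L$ calls. There is a thread $\T$ with
labels $1,\dots,d$, whose calls are those of the program in their order of
execution. It has a forward matrix $\Gamma$ and a $w$-pair $(Q^+,Q^-)$ such that
\[
 \delta(\T,\Gamma)\le L^2/n\qquad\text{and}\qquad\rank(\Gamma-Q^+)\le Ls .
\]
\end{lemma}
\begin{proof}
Fix $z$, $a$ and $\Omega$ as in Definition~\ref{def:lossless}. Let $V_j$ be the
set of calls with label $j$, and let $k_j=|V_j|$. For $M\in\Omega$, let $u_t$ be
the argument of the call $t$, and let $p_j=M_{j-1}\cdots M_1a$. Let $U_j(M)$ be
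the matrix with columns $u_t$ for $t\in V_j$, and with $p_j$ as its column~$*$.

\emph{The thread.} The set $\Omega$ is Zariski-open and $\F$ is infinite. So we
can choose $M\in\Omega$ such that every $M_j$ is invertible and every $U_j(M)$
has the largest rank that it takes on $\Omega$. In particular, $p_j\ne0$. Let
$E_j$ be the span of the $u_t$ with $t\in V_j$.

We claim that $p_j\in E_j$. Otherwise some row vector $\psi$ vanishes on $E_j$
and satisfies $\psi p_j=1$. Replace $M_j$ by $M_j+v\psi$, with $v\ne0$. Every
step of the run is unchanged, whereas $\alpha a$ changes by
$M_d\cdots M_{j+1}v\ne0$. This contradicts~(E).

Let $Z_j$ be the row space of $U_j(M)$, so that $Z_j^\perp=\ker U_j(M)$. The
first space contains a normalized vector because $p_j\neq0$, and the second
because $p_j\in E_j$. This defines $\T$.

Now replace each $M_j$ by $M_j\Pi_j$, where $\Pi_j$ is a projector onto $E_j$.
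The run is unchanged, so the new tuple is in $\Omega$. The vectors $p_j$ are
unchanged too, by induction on $j$, and hence so are the matrices $U_j$. From
now on $M$ denotes this new tuple. The ranks of the $U_j(M)$ are still maximal,
and in addition $\rank M_j\le k_j$. All Jacobian matrices below are taken along
the run for $(M,z)$.

\emph{The matrix $\Gamma$.} For $t<t'$, let $R_{t't}$ be the Jacobian matrix of
$u_{t'}$ with respect to the memory just after the call $t$. Let
$\iota_t:\F^n\to\F^{N+s}$ be the inclusion of the registers to which the call
$t$ adds its result. Put $\Gamma_{t't}=R_{t't}\iota_t$ for $t<t'$, and
$\Gamma_{t't}=0$ otherwise.

Take $x=\psi U_j\in Z_j$, $y\in Z_{j'}^\perp$ and $v\in\F^n$. Perturb $M_j$ into
$M_j+\varepsilon v\psi$. To first order, this adds $\varepsilon x_tv$ to the
result of each call $t\in V_j$. By the chain rule, the derivatives at
$\varepsilon=0$ are
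\[
 \dot u_{t'}=\sum_{t\in V_j}x_t\Gamma_{t't}v,\qquad
 \dot p_{j'}=[j'>j]\;x_*\,M_{j'-1}\cdots M_{j+1}v ,
\]
where the product is the identity for $j'=j+1$. Let $U(\varepsilon)$ be the
perturbed matrix $U_{j'}$. Its entries are rational functions of $\varepsilon$,
regular at $0$. By maximality, its rank over $\F(\varepsilon)$ is the rank of
$U(0)$. Apply Cramer's rule to a largest minor that is non-zero at $0$. It gives
a vector $y(\varepsilon)$, regular at $0$, with $y(0)=y$ and
$U(\varepsilon)y(\varepsilon)=0$. Differentiating this identity, we obtain
\[
 \sum_{t'\in V_{j'}}y_{t'}\dot u_{t'}+y_*\dot p_{j'}=-U(0)\,\dot y\ \in\ E_{j'} .
\]
If $j'\le j+1$, the left-hand side is $\langle y,x\rangle_\Gamma\,v$. If
$j'\ge j+2$, it differs from $\langle y,x\rangle_\Gamma\,v$ by a vector of
$\im M_{j'-1}$. With the convention $M_0=0$, we conclude that
\[
 \im\langle y,x\rangle_\Gamma\subseteq E_{j'}+\im M_{j'-1}.
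\]
This space does not depend on $x$ or $j$, and its dimension is at most $L$. So
each block row of $(\langle y,x\rangle_\Gamma)_{y,x}$ has rank at most $L$. If
$y$ ranges over bases, the number of block rows is
$\sum_j\dim Z_j^\perp\le\sum_jk_j=L$. Hence $\delta(\T,\Gamma)\le L^2/n$.

\emph{The $w$-pair.} We use the classical fact that invertible transitions give
a semiseparable matrix, that is, the triangular part of a matrix of small
rank~\cite{VVM}. Let $D$ be the invertible Jacobian matrix of~(I). Let $P_t$ be
the Jacobian matrix of the memory just after the call $t$ with respect to $z$.
Let $H_t$ be that of the final content of the occupied registers with respect to
this memory. Then $H_tP_t=D$, so $P_tD^{-1}H_t$ is a projector of rank $N$ on
$\F^{N+s}$. Let $A_t\in\F^{n\times N}$ be the Jacobian matrix of $u_t$ with
respect to $z$, and let $B_t=D^{-1}H_t\iota_t\in\F^{N\times n}$. Define
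\[
 Q^+_{t't}=[t<t']\,A_{t'}B_t,\qquad Q^-_{t't}=-[t\ge t']\,A_{t'}B_t .
\]
The matrix $Q^+-Q^-=(A_{t'}B_t)_{t',t}$ factors through $\F^N$, so this is a
$w$-pair. For $t<t'$ we have $A_{t'}=R_{t't}P_t$, and thus
\[
 \Gamma_{t't}-Q^+_{t't}=R_{t't}\,(\Id_{N+s}-P_tD^{-1}H_t)\,\iota_t .
\]
The middle factor has rank $s$ and does not depend on $t'$. For $t\ge t'$ both
blocks vanish. So each of the $L$ block columns of $\Gamma-Q^+$ has rank at
most~$s$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\F$ be infinite, $n\ge d^3$ and $w\ge2$. Consider a lossless evaluation
with at most $wn$ occupied registers, $s$ free registers and $L$ calls, for
instance a program for one of the accumulations~\eqref{eq:tasks}.
\begin{enumerate}
\item If $s\le n/d^2$, then $L\ge\frac13\,d^{\,1+1/\log_2(9w+3)}$.
\item For every $s\ge1$, we have
$L\ge\frac d3\,\min\{d,\ n/(2s)\}^{1/\log_2(18w+6)}$.
\end{enumerate}
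\end{theorem}
\begin{proof}
Let $\gamma=1/\log_2(9w+3)$. Then $\gamma<1/4$ and
$\gamma/(1+\gamma)=1/\log_2(18w+6)$. Both claims hold if $3L\ge d^{1+\gamma}$,
so assume that $3L<d^{1+\gamma}$. Then $L^2<n$, and the thread of
Lemma~\ref{lem:program} satisfies $\delta(\T,\Gamma)<1$. By
Lemma~\ref{lem:descents}, its pivots increase on all of $[1,d]$.
By~\eqref{eq:lipschitz}, $\delta(\T,Q^+)<1+Ls/n$.

Let $k$ be the largest number of disjoint intervals $J$ with
$\delta(\T|J,Q^+)>w$. Delete $k$ labels that meet all such intervals.
Proposition~\ref{prop:doubling} applies to the restrictions of $\T$ to the $k+1$
remaining, possibly empty, intervals. Counting one call for each deleted label
and using convexity as before, we get
\begin{equation}\label{eq:count}
 3L\ \ge\ (k+1)^{-\gamma}(d+1)^{1+\gamma}-(k+1)+3k .
\end{equation}
If $k=0$, this gives $3L\ge(d+1)^{1+\gamma}-1\ge d^{1+\gamma}$, contrary to our
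assumption. So $k\ge1$. Lemma~\ref{lem:additive} now gives $2k\le wk<1+Ls/n$,
and therefore $1\le k<Ls/n$.

Since $L<d^2$, this is impossible when $s\le n/d^2$, which proves the first
claim. In general it gives $k+1\le2Ls/n$. Then~\eqref{eq:count} yields
$3L^{1+\gamma}\ge(n/(2s))^\gamma d^{1+\gamma}$, which implies the second claim.
\end{proof}

As $9w+3\le16w$, Theorems~\ref{thm:upper} and~\ref{thm:lower}
prove~\eqref{eq:main}. Table~\ref{tab:calls} compares these bounds with the
earlier ones.

\begin{table}[ht]\centering
\caption{Number of calls for $c\pe M_d\cdots M_1a$. The lower bound assumes
$n\ge d^3$.}\label{tab:calls}
\begin{tabular}{lccl}
\toprule
Source & Occupied arrays & Free registers & Calls\\
\midrule
Usual evaluation & $2$ & $2n$ & $d$\\
\cite{BC} & $3$ & $0$ & $\bigO{d^2}$\\
\cite{Cleve} & $\mathcal O_\varepsilon(1)$ & $0$ & $\bigO{d^{1+\varepsilon}}$\\
Theorem~\ref{thm:upper} & $w\ge32$ & $0$ &
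 $\le4\,d^{1+1/(\log_2w-\log_2\log_2w-2)}$\\
\midrule
Theorem~\ref{thm:lower} & $w\ge2$ & $\le n/d^2$ &
 $\ge\frac13\,d^{1+1/\log_2(9w+3)}$\\
\bottomrule
\end{tabular}
\end{table}

The two theorems also tell how much memory is needed to get by with $\bigO d$
calls, when $d\to\infty$ and $n\ge d^3$. Without free registers, $d^{\Omega(1)}$
occupied arrays are necessary and sufficient. With a bounded number of occupied
arrays, $\Omega(n)$ free registers are necessary, and $2n$ are sufficient.

\subsection{Accumulating and non-accumulating algorithms}
The next corollary separates the two in-place models. It also shows that the
generic technique of~\cite{DG} does not extend, with a constant overhead, to
bilinear formulae whose matrices are given as products of black boxes.

\begin{corollary}
Let $d\ge2$ and $n\ge d^3$. The assignment
$(c',c)\gets(M_{d-1}\cdots M_1a,\ \alpha a)$ can be computed with $d$ calls,
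with $a$ read-only and no extra register. The corresponding accumulation needs
at least $d^{6/5}/3$ calls, even with $a$ mutable and $n/d^2$ extra registers.
The same lower bound holds for the bilinear formula $c\pe(\alpha a)\odot b$.
\end{corollary}
\begin{proof}
For the assignment, write the vectors $M_j\cdots M_1a$ alternately in $c$ and
$c'$, clearing the target before each call. Choose the first target so that the
last one is $c$. Both accumulations have $w=3$, and $\log_230<5$.
\end{proof}

\begin{remark}
Invertible factors do not avoid the lower bound if they alternate with
truncations. Suppose that the boxes are invertible $2n\times2n$ matrices $T_j$,
and that a call overwrites a vector by its image under $T_j$ or $T_j^{-1}$. Let
$\alpha$ be the product of their upper left $n\times n$ blocks, so that each
factor pads with zeros, transforms and truncates. For
$T_j=\left[\begin{smallmatrix}M_j&\Id\\\Id&0\end{smallmatrix}\right]$, a call to
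$T_j^{\pm1}$ amounts to one call to $M_j$. So Theorem~\ref{thm:lower} applies to
the division-free programs that accumulate $\alpha a$ for all invertible $T_j$.
\end{remark}

\subsection{Invertible register programs}
The programs of Ben-Or and Cleve act on $w$ registers over a ring. They use the
instructions $r_i\pe\lambda X_jr_k$ and $r_i\pe\lambda r_k$, where $i\ne k$,
$\lambda$ is a scalar and $X_1,\dots,X_d$ are the inputs. To be correct over
every ring, such a program must be correct when the $X_j$ are non-commuting
variables.

\begin{corollary}
Consider such a program with $w\ge2$ registers, with scalars in $\mathbb Z$ or
in any field, and with non-commuting inputs. Suppose that it starts from
$(1,0,\dots,0)$ and ends with $X_d\cdots X_1$ in some register, the other
registers being arbitrary. Then its length is at least
$\frac13d^{1+1/\log_2(9w+3)}$. In particular, length $\bigO{d^{1+\varepsilon}}$
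with a fixed number $w$ of registers requires $9w+3\ge2^{1/\varepsilon}$.
\end{corollary}
\begin{proof}
Embed the scalars in an infinite field and take $n=d^3$. Substitute $M_j$ for
$X_j$, and multiply each register on the right by a fixed vector $a\ne0$. This
gives a program with $N=wn$, $s=0$ and $z=(a,0,\dots,0)$, with at most one call
per instruction. It produces $\alpha a$, so (E) holds. All its steps are
invertible linear maps, so (I) holds. Apply Theorem~\ref{thm:lower}.
\end{proof}

The product $X_d\cdots X_1$ has a balanced formula with $d$ leaves. Hence, among
invertible register programs that are valid over every ring, no fixed number of
registers improves the simulation of~\cite{Cleve} to length $d^{1+o(1)}$.

\begin{remark}
The lower bound needs both exactness and distinct boxes. For $\varepsilon\ne0$,
the step $(x,g)\gets(M_jx+\varepsilon g,\ x)$ is invertible and costs one call.
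Starting from $x=a$, perform these steps for $j=1,\dots,d$, add $x$ to $c$, and
undo the steps. This accumulates $\alpha a+\bigO\varepsilon$ with $2d$ calls.

Suppose next that all the boxes are the same matrix $M_1$, and take
$\varepsilon=1$. After $i$ steps, $x$ equals $f_i(M_1)a$ plus a linear function
of the initial $g$, where $f_i$ is monic of degree $i$. Write
$X^d=\sum_{i=0}^d\lambda_if_i$, add $\lambda_ix$ to $c$ after $i$ steps, and
undo the steps at the end. Cancelling the term in $g$ as in
Algorithm~\ref{alg:exact} gives $c\pe M_1^da$ with $4d$ calls and three arrays.
\end{remark}

\section{Conclusion}
Linear combinations of black boxes can be accumulated in place with one call to
each box. For products of $d$ linear black boxes of dimension $n\ge d^3$, exact
algebraic algorithms with $w$ occupied arrays and few free registers need
$d^{(1+o(1))/\log_2w}$ calls per box on average as $w$ grows, and this is
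attained. A method that preserves the running time of every factored formula
must therefore look inside the factors.

The exact exponent for a fixed $w$ remains open. For $w=3$ it lies between $6/5$
and $2$. We also do not know the right bound when the number of free registers
is between $n/d^2$ and $2n$, or whether some explicit bilinear map is
asymptotically more expensive to accumulate in place than to compute with free
memory.

\end{document}
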